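# The Size of Least Favourable Priors in Partial Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax regret of a partial monitoring game equals the Bayesian regret of the worst finitely supported prior over outcome sequences. We ask how many atoms a prior needs in order to force a constant fraction of the minimax regret over $n$ rounds. We characterise the finite games that need $2^{\Theta(n)}$ atoms, a class that includes all easy games. The remaining hopeless games need only a bounded number. For the remaining hard games the logarithm of the number of atoms lies between $n^{2/3}$ and $n^{5/6}\log n$. Inside this window is an infinite hierarchy, governed by a combinatorial quantity that we call the depth. At depth $j$ the exponent lies between $\frac23+\frac1{6j+3}$ and $\frac23+\frac1{3j+3}$, and both values are attained for every $j$. The lower bounds follow from new regret bounds in terms of the entropy of the prior.

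## 1 Introduction

A finite partial monitoring game consists of $k$ actions, $d$ outcomes, a loss function $\mathcal L:[k]\times[d]\to[0,1]$ and a signal function $\Phi:[k]\times[d]\to\Sigma$. An oblivious adversary fixes a sequence $x\in[d]^n$. In round $t$ the learner picks an action $A_t$ and is shown $\Phi(A_t,x_t)$, but not the loss. The regret of a policy $\pi$ and the minimax regret are

$$\mathfrak R_n(\pi,x)=\max_{a\in[k]}\mathbb E\left[\sum_{t=1}^n\mathcal L(A_t,x_t)-\mathcal L(a,x_t)\right],\qquad \mathfrak R_n^*=\min_\pi\max_{x}\mathfrak R_n(\pi,x).$$

**Bayesian viewpoint.** For a prior $\nu$ on $[d]^n$ let $\mathfrak{BR}^*_n(\nu)=\min_\pi\sum_x\nu(x)\mathfrak R_n(\pi,x)$. Lattimore and Szepesvári (2019b) proved that $\mathfrak R_n^*$ is the supremum of $\mathfrak{BR}_n^*(\nu)$ over finitely supported priors, even when the outcome space is arbitrary. Their theorem does not say how large the support must be. For $c\in(0,1]$ we study

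$$M_n(c)=\min\left\{|\operatorname{supp}(\nu)|:\mathfrak{BR}_n^*(\nu)\ge c\,\mathfrak R_n^*\right\}\le d^n .$$

Thus $\log M_n(c)$ measures how much randomness a nearly optimal adversary needs. By von Neumann's theorem, $M_n(c)$ is also the length of the shortest list of sequences such that every policy has regret at least $c\,\mathfrak R_n^*$ on some member of the list.

Table 1 shows that the minimax rate does not determine the answer.

| Game | $\mathfrak R_n^*$ | $\log M_n(c)$ |
|---|---|---|
| Full information, bandits, cops and robbers | $n^{1/2}$ | $n$ |
| Two uninformative actions and a third that reveals all losses | $n^{2/3}$ | $n$ |
| Game $\mathsf A_1$ of Appendix A | $n^{2/3}$ | $n^{5/6}$ |
| Game $\mathsf B_1$ of Appendix A | $n^{2/3}$ | $n^{7/9}$ |
| Two uninformative actions, each revealed by a separate self-observing action | $n^{2/3}$ | $n^{2/3}$ |
| Matching pennies without feedback | $n$ | $1$ |

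*Table 1: Orders of growth for small $c$, ignoring logarithms. In rows 1, 2 and 5 the outcomes are binary loss vectors.*

**Contributions.** Our main result identifies exactly which finite games have $\log M_n(c)=\Theta(n)$. It also exhibits a gap, since in every other game $\log M_n(c)=O(n^{5/6}\log n)$ for small $c$. For hard games we prove upper and lower bounds in terms of a depth that can be computed from $\mathcal L$ and $\Phi$. The exponents match at depth zero and at infinite depth. At every intermediate depth, each of the two exponents is attained by some game. Along the way we strengthen the $O(n^{1/2})$ and $O(n^{2/3})$ bounds on the Bayesian regret to bounds in which the entropy of the prior replaces most or part of the dependence on the horizon.

## 2 Related work

The classification of finite games by minimax rate was assembled by Cesa-Bianchi et al. (2006), Foster and Rakhlin (2012), Antos et al. (2013), Bartók et al. (2014) and Lattimore and Szepesvári (2019a,b). The standard lower bounds mix two i.i.d. processes, and Lattimore (2022) showed that i.i.d. adversaries witness the regret exponent of every finite-action game. Such priors are supported on few distributions, but typically on exponentially many sequences. We know of no earlier study of $M_n(c)$. Worst-case priors have been computed or used for algorithm design by Gravin et al. (2016), Xu and Zeevi (2023) and Terenin and Negrea (2025), with no constraint on their size.

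Althöfer (1994) and Lipton and Young (1994) showed that zero-sum games have nearly optimal strategies with support logarithmic in the number of pure strategies of the opponent. A learner can have doubly exponentially many pure strategies, so here this gives only $2^{O(n)}$. Our Lemma 8 applies their sampling argument to product sets, the tests considered by Even et al. (1998).

Entropy is used as a budget for unpredictability in repeated games by Neyman and Okada (2000) and Gossner and Vieille (2002); see also Budinich and Fortnow (2011). Those papers treat observed moves and payoffs of order $n$. We borrow their use of the chain rule. The new difficulty is that the learner must pay to observe the adversary's randomness, at prices that the adversary influences. The argument for Theorem 6(a) is essentially the one used for realisable apple tasting by Helmbold et al. (2000).

Our regret bounds use the information-theoretic method of Russo and Van Roy (2016) and Bubeck et al. (2015), with the general potentials and monotone paths of Lattimore and Szepesvári (2019b). Additive one-round inequalities appear in Lattimore and György (2021) and Foster et al. (2022), variance-sensitive Bayesian analysis in Bubeck and Sellke (2020), and a tuned Tsallis exponent in Eldowa et al. (2023), among others.

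## 3 Notation and conventions

The standard basis vectors are $e_x$, the entropy is $\operatorname{Ent}(\nu)\le\log|\operatorname{supp}(\nu)|$ and the relative entropy is $\operatorname D(\cdot\|\cdot)$. The letter $C$ denotes a game-dependent constant that may change between occurrences. Asymptotic notation hides dependence on the game and on $c$.

Let $\ell_a=\mathcal L(a,\cdot)\in\mathbb R^d$ and $r_a(x)=\mathcal L(a,x)-\min_b\mathcal L(b,x)$. For $w\in\mathbb R^d$ define $(S_bw)(\sigma)=\sum_{x:\Phi(b,x)=\sigma}w_x$.

For distributions $P,Q$ on a finite set let $h^2=\sum_\sigma(\sqrt{P(\sigma)}-\sqrt{Q(\sigma)})^2$ be the squared Hellinger distance. Recall that $h^2\le \operatorname D(P\|Q)$ and $\|P-Q\|_1\le2h$. Since $|P-Q|\le|\sqrt P-\sqrt Q|\,(2\sqrt Q+|\sqrt P-\sqrt Q|)$, Cauchy–Schwarz shows that for any set $E$,

$$\sum_{\sigma\in E}|P(\sigma)-Q(\sigma)|\le2h\sqrt{Q(E)}+h^2. \tag{1}$$

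**Cells and observability.** The cell $C_a$ is the set of distributions $u$ on $[d]$ for which $a$ minimises $\langle\ell_a,u\rangle$. An action is Pareto optimal if its cell has dimension $d-1$. Two such actions $a,b$ are neighbours if $C_a\cap C_b$ has dimension $d-2$, and then $\mathcal N_{ab}=\{c:C_a\cap C_b\subseteq C_c\}$.

The game is globally observable if for all neighbours $a,b$ there is a function $f$ with $\mathcal L(a,x)-\mathcal L(b,x)=\sum_cf(c,\Phi(c,x))$ for all $x$. It is locally observable if the sum can be restricted to $c\in\mathcal N_{ab}$.

Fix a set $\mathcal P$ containing one Pareto optimal action for each distinct Pareto optimal loss vector. The cells of these actions cover the simplex. We use three known facts.

- **(F1)** If $c\in\mathcal N_{ab}$, then $\ell_c$ is a convex combination of $\ell_a$ and $\ell_b$ (Bartók et al., 2014).
- **(F2)** If $a,G\in\mathcal P$ and $u\in C_G$, then there is a simple path of neighbours in $\mathcal P$ from $a$ to $G$ along which the expected loss under $u$ is nonincreasing (Lattimore and Szepesvári, 2019b, Lemma 13, applied to the actions in $\mathcal P$).
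- **(F3)** A game without neighbours is *trivial* and has $\mathfrak R_n^*=0$. Any other game is *easy* if it is locally observable, *hard* if it is globally but not locally observable, and *hopeless* otherwise. The minimax regret is respectively $\Theta(n^{1/2})$, $\Theta(n^{2/3})$ and $\Theta(n)$ (ibid., Theorem 9).

**One round of the Bayesian game.** Let $X\sim\nu$ and let $A^*\in\mathcal P$ be a best action in hindsight, with ties broken by a fixed rule. The following quantities are functions of the joint law of $(A^*,X_t)$ given the history before round $t$. We add a subscript $t$ only when summing over rounds.

Let $p_a$ be the probability that $A^*=a$. Let $u$ be the law of $X_t$, and let $u^a$ be its law given also $A^*=a$, with $u^a=u$ when $p_a=0$. Choose a greedy action $G\in\mathcal P$ with $u\in C_G$. Define

$$g_b=\langle\ell_b-\ell_G,u\rangle\ge0,\qquad \xi_a=\langle\ell_G-\ell_a,u^a-u\rangle,\qquad \Lambda=\sum_ap_a\langle r_a,u^a\rangle .$$

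The expected regret $\Delta_b$ of playing $b$ satisfies

$$\Delta_b=\langle r_b,u\rangle-\Lambda=\Delta_G+g_b,\qquad \Delta_G=\sum_ap_a(\xi_a-g_a). \tag{2}$$

Let $q_b=1-\max_\sigma(S_bu)(\sigma)$ be the error probability of the best guess of the signal of $b$. Let $I_b$ be the mutual information between that signal and $A^*$, and let $h_{ab}$ be the Hellinger distance between $S_bu^a$ and $S_bu$. Then

$$\sum_ap_ah_{ab}^2\le I_b,\qquad \|S_b(u^a-u)\|_1\le\min\left\{2h_{ab},\ 4h_{ab}\sqrt{q_b}+2h_{ab}^2\right\}. \tag{3}$$

For the last bound, apply (1) to all signals except the most likely one and use that $S_b(u^a-u)$ sums to zero.

Finally, put $\Lambda(\nu)=\mathbb E\sum_tr_{A^*}(X_t)$. This equals $\mathbb E\sum_t\Lambda_t$ under every policy.

## 4 Classification theorem

Call two outcomes equivalent if they produce the same signal under every action. A game is *decisive* if for each equivalence class some action is optimal on every outcome in the class. Globally observable games are decisive, because by (F2) the loss differences within $\mathcal P$ are constant on each class.

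For hard games we need a finer notion. An action $b$ is *free* on $U\subseteq[d]$ if $r_b$ vanishes on $U$, and *blind* on $U$ if $\Phi(b,\cdot)$ is constant on $U$.

A *mask of length* $j\ge1$ consists of neighbours $a_+,a_-$, a vector $w\in\mathbb R^d$ and nonempty sets $U_0\subseteq\dots\subseteq U_{j-1}\subseteq[d]$ such that:

- **(M1)** $\langle\ell_{a_-}-\ell_{a_+},w\rangle>0$. For every action $b$, the vector $S_bw$ vanishes outside $\Phi(b,U_0)$, and $S_bw=0$ if $b$ is free on $U_0$.
- **(M2)** Every action in $\mathcal N_{a_+a_-}$ is free and blind on $U_{j-1}$.
- **(M3)** For $1\le i<j$, every action that is free on $U_i$ is blind on $U_{i-1}$.

The *depth* of a game is the supremum of the lengths of its masks, or zero if there are none.

Conditions (M1) and (M2) imply that $w$ sums to zero and that the game is not locally observable. A mask longer than $d$ has $U_{i-1}=U_i$ for some $i$, and repeating this set gives arbitrarily long masks. Hence the depth belongs to $\{0,1,\dots,d,\infty\}$ and can be found by solving finitely many linear systems.

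**Theorem 1.** *For every nontrivial finite game there is a $c_0>0$ such that for each fixed $c\in(0,c_0]$:*

1. *If the game is easy, or hard with depth zero, or hopeless and decisive, then $\log M_n(c)=\Theta(n)$.*
2. *If the game is hard with depth $j\in\{1,2,\dots,\infty\}$, then, with $1/\infty=0$,*
$$\Omega\left(n^{\frac23+\frac1{6j+3}}\right)\le\log M_n(c)\le O\left(n^{\frac23+\frac1{3j+3}}\log n\right).$$
3. *If the game is not decisive, then it is hopeless and $M_n(c)\le d$.*

*The lower bounds hold for every fixed $c\in(0,1]$, and apply to the entropy of any prior with $\mathfrak{BR}^*_n(\nu)\ge c\,\mathfrak R_n^*$.*

Here is the idea behind the definition of a mask. To force regret $n^{2/3}$, the adversary hides a small perturbation in direction $w$ under noise of constant size. Noise with little entropy can be learned. If it affects which action is best, then learning it earns negative regret, so the noise must live on a set $U_0$ where $a_+$ and $a_-$ tie.

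An action that is free on $U_0$ and sees the noise must be made slightly expensive. The adversary does this by occasionally playing outcomes from $U_1$. These must be protected in turn by rarer outcomes from $U_2$, and so on. The final layer is truly random, and a longer chain lets it be sparser.

**Further results.** Neither exponent in Part 2 can be improved as a function of the depth.

**Theorem 2.** *For every integer $j\ge1$ there are hard games $\mathsf A_j$ and $\mathsf B_j$ of depth $j$, with $j+3$ actions and $j+4$ outcomes, such that for small enough $c$ and up to a factor of $O(\log n)$,*
$$\log M_n(c)=n^{\frac23+\frac1{3j+3}}\ \text{ in }\mathsf A_j,\qquad \log M_n(c)=n^{\frac23+\frac1{6j+3}}\ \text{ in }\mathsf B_j .$$

If every outcome has a unique best action, then (M2) cannot hold. For such games and small $c$, the number $M_n(c)$ is either bounded or $2^{\Theta(n)}$.

The theorem also settles graph feedback with binary losses (Alon et al., 2015). Here the outcomes are $x\in\{0,1\}^k$, the loss is $x_a$, and each action reveals a fixed set of coordinates. Call two distinct actions *concealed* if no action reveals both of their losses and neither of the two reveals either loss.

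**Corollary 3.** *Consider a feedback graph with $k\ge2$ in which every loss is revealed by some action, and let $c$ be small enough. If there is a concealed pair, then $\Omega(n^{2/3})\le\log M_n(c)\le O(n^{2/3}\log n)$. Otherwise $\log M_n(c)=\Theta(n)$.*

Theorem 1 is proved in Sections 5–7, and the other two results in the appendices.

## 5 The regret entropy tradeoff

The analysis rests on three budgets.

**Lemma 4.** *For any prior, any policy and any $\alpha\in(0,1/2]$, with $J_b=\sum_ap_a^\alpha h_{ab}^2$,*
$$\mathbb E\sum_{t=1}^nq_{t,A_t}\le\operatorname{Ent}(\nu),\qquad \mathbb E\sum_{t=1}^nI_{t,A_t}\le\log k,\qquad \mathbb E\sum_{t=1}^nJ_{t,A_t}\le\frac k\alpha .$$

*Proof.* The entropy of the signal of $b$ is at least $-\log(1-q_b)\ge q_b$. It equals the mutual information between that signal and $X$. Since $A_t$ is conditionally independent of $X$ given the history, the first two bounds follow from the chain rule, applied to $X$ and to $A^*$ respectively.

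For the third, suppose that $b$ is played and $\sigma$ is observed. Then $p_a$ is multiplied by $Y=(S_bu^a)(\sigma)/(S_bu)(\sigma)$, which has mean one. The weighted AM–GM inequality gives
$$Y^\alpha\le1-2\alpha+2\alpha\sqrt Y=1-\alpha+\alpha Y-\alpha(1-\sqrt Y)^2 .$$
Hence $\sum_ap_a^\alpha\in[0,k]$ decreases in expectation by at least $\alpha J_b$. Now sum over rounds. ∎

When $\Delta_G>0$, an action $a\in\mathcal P$ maximising $p_a(\xi_a-g_a)$ is called a *challenger*.

**Lemma 5.** *In a globally observable game, $\xi_a\le C\max_b\|S_b(u^a-u)\|_1$ for all $a\in\mathcal P$. In a locally observable game the maximum can be restricted to actions with $g_b\le g_a$. If $a$ is a challenger, then $\Delta_G\le kp_a\xi_a$, and $\Delta_b\le(k+1)\xi_a$ whenever $g_b\le g_a$.*

*Proof.* Telescope $\ell_G-\ell_a$ along the path in (F2) and apply observability to each edge. In the locally observable case only actions in the sets $\mathcal N$ of these edges appear, and they have $g_b\le g_a$ by (F1). For a challenger, (2) gives $0<\Delta_G\le kp_a(\xi_a-g_a)$. So $g_a\le\xi_a$, and both claims follow. ∎

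**Theorem 6.** *Suppose that $\operatorname{Ent}(\nu)\le H$ with $H>0$.*

*(a) If the game is decisive, then $\mathfrak{BR}_n^*(\nu)\le2\sqrt{knH}-\Lambda(\nu)$.*

*(b) If it is globally observable, then $\mathfrak{BR}_n^*(\nu)\le Cn^{1/2}(1+H)^{1/4}$.*

*(c) If it is locally observable, then $\mathfrak{BR}_n^*(\nu)\le C(\sqrt{H\lambda}+\lambda)$, where $\lambda=2+\log(1+n/H)$.*

*Proof.* The policies for (a) and (b) play a uniformly random action with probability $\gamma$. By Lemma 4,

$$\mathbb E\sum_{t,b}q_{tb}\le\frac{kH}\gamma,\qquad\mathbb E\sum_{t,b}I_{tb}\le\frac{k\log k}\gamma. \tag{4}$$

In both parts the claim is trivial if the chosen $\gamma$ exceeds one.

(a) When not exploring, guess the most likely signal of every action. If these guesses describe an equivalence class, play an action that is optimal on the class. Otherwise play anything. All guesses are correct with probability at least $1-\sum_bq_b$, so $\mathbb E\sum_tr_{A_t}(X_t)\le\gamma n+kH/\gamma$. Take $\gamma=\sqrt{kH/n}$ and subtract $\Lambda(\nu)$.

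(b) When not exploring, play $G$. By (2), Lemma 5, (3) and Jensen's inequality,
$$\Delta_G\le\sum_ap_a\xi_a\le C\sum_b\left(\sqrt{q_bI_b}+I_b\right).$$
Cauchy–Schwarz and (4) bound the regret by $\gamma n+C\sqrt{1+H}/\gamma$. Take $\gamma=(1+H)^{1/4}n^{-1/2}$.

(c) Let $\alpha=1/\lambda$ and $\tau=\sqrt{H\lambda}/n$, and note that $(H/n)^\alpha\ge1/e$. If $\Delta_G\le\tau$, play $G$. Otherwise let $a$ be a challenger, so that $kp_a\xi_a>\tau$. Play an action $b$ supplied by Lemma 5, which satisfies
$$\Delta_b\le(k+1)\xi_a\le C\|S_b(u^a-u)\|_1 .$$
If $p_a\ge H/n$, then $h_{ab}^2\le eJ_b$, and (3) gives $\Delta_b\le C(\sqrt{q_bJ_b}+J_b)$. If $p_a<H/n$, then $p_a^\alpha\ge np_a/(eH)$, and
$$\xi_a\le\frac{kp_a\xi_a^2}{\tau}\le\frac{Cp_ah_{ab}^2}\tau\le\frac{CH}{n\tau}J_b .$$
By Lemma 4 and Cauchy–Schwarz, the regret is at most $n\tau+C(\sqrt{H\lambda}+\lambda+H\lambda/(n\tau))$. ∎

Together with (F3) and $M_n(c)\le d^n$, this proves several cases of Theorem 1. Taking $H=\delta n$ with $\delta$ small in (c) and (a) settles easy games and decisive hopeless games. Part (b) gives the lower bound $\Omega(n^{2/3})$ for all hard games, which is the claim at infinite depth.

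If the game is not decisive, choose an equivalence class with no common optimal action. Let $\nu$ be uniform on the constant sequences with values in this class. The signals reveal nothing about which sequence was drawn, and every action has positive expected regret per round. The regret is therefore linear, which proves Part 3.

## 6 Proof of the lower bound for hard games

Assume that the game is globally observable and has finite depth $j\ge0$. The next lemma shows that each round's regret can be charged to information, to entropy or to $\Lambda$. Its proof extracts a mask of length $j+1$ from any sequence of counterexamples.

**Lemma 7.** *For every $\eta>0$ there is a $K\ge1$ such that the following holds. Let $\varepsilon\in(0,1/K]$ and $\kappa=\varepsilon^{1/(2j+1)}$. For every joint law of $(A^*,X_t)$ on $\mathcal P\times[d]$ there is an action $b$ with*
$$\Delta_b\le\eta\varepsilon+\eta\varepsilon^{-2}I_b+K\kappa q_b+K\varepsilon\kappa^{-j}\Lambda .$$

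*Proof.* Suppose not. Then for each $K=1,2,\dots$ there are an $\varepsilon\le1/K$ and a joint law with

$$\Delta_b>\eta\varepsilon+\eta\varepsilon^{-2}I_b+K\kappa q_b+K\varepsilon\kappa^{-j}\Lambda\qquad\text{for all }b. \tag{5}$$

All asymptotics in this proof are as $K\to\infty$ with $\eta$ fixed, so $\varepsilon,\kappa\to0$. We pass to subsequences so that the actions selected below do not depend on $K$.

*Step 1: The neighbours.* Since $\Delta_b\le1$, we have $I_b\le\varepsilon^2/\eta$ for every $b$. Also $\Delta_G>\eta\varepsilon$. Let $a$ be a challenger and put $v=u^a-u$. By Lemma 5 and (3),
$$\frac{\eta\varepsilon}{kp_a}\le\xi_a\le C\max_bh_{ab}\le\frac{C\varepsilon}{\sqrt{\eta p_a}} .$$
It follows that $p_a$ is bounded away from zero, that $\xi_a=\Theta(\varepsilon)$, and that $h_{ab}=O(\varepsilon)$ for all $b$.

Telescoping $\xi_a$ along the path in (F2) gives neighbours $a_+,a_-$ with $g_{a_\pm}\le g_a$ and

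$$\langle\ell_{a_-}-\ell_{a_+},v\rangle\ge\xi_a/k\ge\eta\varepsilon/k^2. \tag{6}$$

Let $b\in\mathcal N=\mathcal N_{a_+a_-}$. By (F1) and Lemma 5, $\Delta_b=O(\varepsilon)$. Then (5) gives $q_b=o(\varepsilon/\kappa)$ and $\Lambda=o(\kappa^j)$. Since $\varepsilon=\kappa^{2j+1}$, it follows from (2) that

$$q_b=o(\kappa^j)\quad\text{and}\quad\langle r_b,u\rangle=o(\kappa^j)\qquad\text{for all }b\in\mathcal N. \tag{7}$$

*Step 2: The sets.* Pass to a subsequence along which $u_x/\kappa^i$ converges in $[0,\infty]$ for all $x$ and all $0\le i\le j$. Define
$$U_i=\left\{x:\lim u_x/\kappa^i>0\right\}.$$
These sets are nonempty and nested. An action $b$ is free on $U_i$ exactly when $\langle r_b,u\rangle=o(\kappa^i)$. Moreover, $q_b=o(\kappa^i)$ implies that $b$ is blind on $U_i$, because two outcomes $x,x'$ with different signals force $q_b\ge\min\{u_x,u_{x'}\}$.

Thus (7) says that every action in $\mathcal N$ is free and blind on $U_j$, which is (M2). If $b$ is free on $U_i$ with $1\le i\le j$, then (5) and (2) give
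$$\kappa q_b\le\Delta_b\le\langle r_b,u\rangle=o(\kappa^i).$$
So $b$ is blind on $U_{i-1}$, which is (M3).

*Step 3: The direction.* By (3), the tuples $(S_bv/\varepsilon)_{b\in[k]}$ are bounded. They lie in the range of a fixed linear map, so along a subsequence they converge to $(S_bw)_{b\in[k]}$ for some $w\in\mathbb R^d$. By global observability, the left side of (6) is a fixed linear function of $(S_bv)_b$. Hence $\langle\ell_{a_-}-\ell_{a_+},w\rangle>0$.

If $\sigma\notin\Phi(b,U_0)$, then $(S_bu)(\sigma)\to0$, and (1) gives $(S_bv)(\sigma)=o(\varepsilon)$. So $S_bw$ vanishes outside $\Phi(b,U_0)$.

If $b$ is free on $U_0$, then $0<\Delta_b\le\langle r_b,u\rangle\to0$, so $I_b=o(\varepsilon^2)$ by (5). As $p_a$ is bounded away from zero, $h_{ab}=o(\varepsilon)$ and $S_bw=0$.

This proves (M1). We have found a mask of length $j+1$, which is a contradiction. ∎

Now let $\varepsilon=n^{-1/3}$ with $n$ large, and suppose that $\mathfrak{BR}_n^*(\nu)\ge0$ and
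$$\operatorname{Ent}(\nu)\le\delta n^{\frac23+\frac1{6j+3}}=\delta n\varepsilon/\kappa=\delta n\kappa^{2j}.$$
Theorem 6(a) shows that $\Lambda(\nu)\le2\sqrt{k\delta}\,n\kappa^j$. This is a property of the prior alone, so it can be used to analyse a different policy. Play the action from Lemma 7 in every round. By Lemma 4,
$$\mathfrak{BR}_n^*(\nu)\le\left(\eta+\eta\log k+K\delta+2K\sqrt{k\delta}\right)n^{2/3}.$$
In a hard game, choosing first $\eta$ and then $\delta$ small makes the right side less than $c\,\mathfrak R_n^*$. This proves the lower bound at every finite depth. For $j=0$ the bound is $\Omega(n)$, which completes Part 1 of Theorem 1.

## 7 Proof of the upper bound for hard games

We start from a mixture of two i.i.d. processes and then remove most of its randomness.

Let $Z$ be a random element of $\mathcal Z^n$, where $|\mathcal Z|\le d$. A *$K$-probe* is an adaptive, possibly randomised procedure that chooses a set $D_t\subseteq\mathcal Z$ in each round. If $Z_t\in D_t$, which we call a hit, it is told $Z_t$. Otherwise it is told only that it missed. It halts after its $K$th hit or after round $n$, whichever comes first.

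**Lemma 8.** *For all integers $K\ge1$ and $n\ge2$ there is a random element $\hat Z$ taking at most $\exp(CK\log n)$ values, all in the support of $Z$, such that replacing $Z$ by $\hat Z$ changes the law of the output of any $K$-probe by at most $n^{-2}$ in total variation.*

*Proof.* Once the probe's internal randomness is fixed, its transcript is determined by the times and values of the hits. There are at most $T=(1+nd)^K$ transcripts, and each occurs exactly when $Z$ lies in a certain product set.

There are at most $2^{dn}$ product sets. Draw $m=dn^5T^2$ independent copies of $Z$. By Hoeffding's inequality and a union bound, with probability at least $1-2^{dn+1}e^{-2dn}>0$ their empirical law is accurate to $1/(n^2T)$ on every product set. Let $\hat Z$ have such an empirical law, and sum over transcripts. ∎

For the next lemma let $\varepsilon=n^{-1/3}$ and $\kappa\in(0,1]$, and fix actions $a_+,a_-$. Let $\theta$ be a uniform sign and let $(Z_t)$ and $(W_t)$ be i.i.d. sequences, all three independent. The outcomes are $X_t=f(\theta,Z_t,W_t)$, with law $u_\theta$ given $\theta$. Define
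$$\gamma_\theta(b)=\langle\ell_b-\ell_{a_\theta},u_\theta\rangle,\qquad \Psi_\theta(b,x)=\big(\Phi(b,x),\ \mathcal L(b,x)-\mathcal L(a_\theta,x)\big).$$
Write $R(\pi)=\mathbb E\sum_t[\mathcal L(A_t,X_t)-\mathcal L(a_\theta,X_t)]$, which is a lower bound on the Bayesian regret of $\pi$.

**Lemma 9.** *Suppose there are a constant $B$ and a point $z^\circ\in\mathcal Z$ such that, for every action $b$ and each fixed sign $\theta$:*

*(a) for every $z\in\mathcal Z$, the law of $f(\theta,z,W_1)$ lies in $C_{a_\theta}$;*

*(b) $\gamma_+(b)+\gamma_-(b)\ge\varepsilon/B$;*

*(c) $\operatorname D(S_bu_+\|S_bu_-)\le B\varepsilon^2\gamma_+(b)$;*

*(d) $\mathbb P\big(\Psi_\theta(b,f(\theta,Z_1,W_1))\ne\Psi_\theta(b,f(\theta,z^\circ,W_1))\big)\le B\gamma_\theta(b)/\kappa$.*

*Then $Z$ can be replaced by a sequence $\hat Z$, independent of $(\theta,W)$ and taking at most $\exp(Cn^{2/3}\kappa^{-1}\log n)$ values, so that $R(\pi)\ge c_Bn^{2/3}-2/n$ for every policy. Here $c_B>0$ depends only on $B$.*

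*Proof.* Apply Lemma 8 with $K=\lceil\varepsilon n/\kappa\rceil$ and fix a policy. Consider the probe that samples $\theta$ and $W$, runs the policy and chooses
$$D_t=\left\{z:\Psi_\theta(A_t,f(\theta,z,W_t))\ne\Psi_\theta(A_t,f(\theta,z^\circ,W_t))\right\}.$$
Whether it hits or misses, the probe learns $\Psi_\theta(A_t,X_t)$. It can therefore simulate the game up to its last round $\tau$ and output the regret against $a_\theta$ accumulated by then.

Given $\theta$, the whole of $\hat Z$ and the past, each round contributes nonnegative expected regret, by (a). So under $\hat Z$ we may discard the rounds after $\tau$, and Lemma 8 gives
$$R(\pi)\ge\frac{R_++R_-}2-\frac2n,\qquad\text{where } R_\theta=\mathbb E_\theta\sum_{t\le\tau}\gamma_\theta(A_t)\ge0 .$$
Here and below, $\mathbb E_\theta$ and $\mathbb P_\theta$ refer to the original i.i.d. model, with the policy running for all $n$ rounds.

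Suppose that $R_+,R_-\le\eta^2\varepsilon n$. By (d), the expected number of hits is at most $BR_\theta/\kappa\le B\eta^2K$. Hence $\mathbb P_\theta(\tau<n)\le B\eta^2$. Let
$$F_\theta=\left\{\sum_{t=1}^n\gamma_\theta(A_t)\le\eta\varepsilon n\right\}.$$
Markov's inequality gives $\mathbb P_\theta(F_\theta)\ge1-\eta-B\eta^2$.

Stop the learner's history as soon as it chooses an action that takes the running sum of $\gamma_+(A_t)$ above $\eta\varepsilon n$, before the signal is revealed. This stopped history determines $F_+$. By the chain rule and (c), the relative entropy of its law under $\mathbb P_+$ with respect to its law under $\mathbb P_-$ is at most $B\eta\varepsilon^3n=B\eta$. Pinsker's inequality then gives
$$\mathbb P_-(F_+)\ge1-\eta-B\eta^2-\sqrt{B\eta/2}.$$
For small enough $\eta<1/(2B)$, depending only on $B$, the events $F_+$ and $F_-$ must intersect. This contradicts (b). So $R_++R_->\eta^2n^{2/3}$ for this $\eta$. ∎

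**The prior.** Take a mask of finite length $j\ge1$, write $\mathcal N=\mathcal N_{a_+a_-}$, and let $y$ be in the relative interior of $C_{a_+}\cap C_{a_-}$. The hyperplane separating these two cells meets the interior of the simplex, so all coordinates of $y$ are positive. Every action outside $\mathcal N$ is strictly suboptimal at $y$.

Scale $w$ down so that both properties persist on the segment from $y-w$ to $y+w$. By (F1) and (M1), $y+\theta sw\in C_{a_\theta}$ for all $s\in[0,1]$.

Let $\kappa=\varepsilon^{1/(j+1)}$ and $\rho=\varepsilon/\kappa=\kappa^j$. Give $Z_t$ the law $\zeta$ on $\mathcal Z=U_{j-1}$ that is proportional to $\sum_{i<j}\kappa^i\operatorname{Unif}(U_i)$. With probability $1-\rho$ let $X_t=Z_t$. Otherwise let $X_t$ be a fresh draw from $y+\theta\kappa w$. The randomness for these choices is $W_t$. Then
$$u_\theta=\bar u+\theta\varepsilon w,\qquad\bar u=(1-\rho)\zeta+\rho y\in C_{a_+}\cap C_{a_-},$$
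and

$$\gamma_\theta(b)=(1-\rho)\langle r_b,\zeta\rangle+\rho\langle\ell_b-\ell_{a_\theta},y+\theta\kappa w\rangle, \tag{8}$$

where both terms are nonnegative. We check the conditions of Lemma 9 for large $n$, with any $z^\circ\in U_0$ and with $B$ independent of $n$.

(a) This holds because $a_\theta$ is free on $U_{j-1}$ and its cell is convex.

(b) We have $\gamma_+(b)+\gamma_-(b)=2\langle\ell_b-\ell_{a_+},\bar u\rangle+\varepsilon\langle\ell_{a_-}-\ell_{a_+},w\rangle=\Omega(\varepsilon)$.

(c) If $b$ is free on $U_0$, then the two signal laws coincide. Otherwise $\gamma_+(b)=\Omega(1)$. The laws differ by $O(\varepsilon)$ and only on $\Phi(b,U_0)$, where each signal has probability $\Omega(1)$. Bounding relative entropy by the $\chi^2$ divergence gives $O(\varepsilon^2)$.

(d) For $b\in\mathcal N$ the probability is zero by (M2). For any other $b$, let $i$ be the first index such that $b$ is not free on $U_i$, with $i=j$ if there is none. By (8), $\gamma_\theta(b)=\Omega(\kappa^i)$, so there is nothing to prove when $i\le1$. When $i\ge2$, (M3) shows that $b$ is free and blind on $U_{i-2}$. The probability is then at most $\mathbb P(Z_1\notin U_{i-2})=O(\kappa^{i-1})$.

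At infinite depth, take a mask with $U_{i-1}=U_i$ for some $i$. Use the same construction with $\kappa=1$, $\rho=\varepsilon$ and $\zeta$ uniform on $\mathcal Z=U_i$. Conditions (a)–(c) hold as before. For (d), every action is either free and blind on $U_i$, or has $\gamma_\theta(b)=\Omega(1)$.

**Counting atoms.** Replace $Z$ by $\hat Z$ and condition on there being at most $2\rho n$ fresh draws. This event fails with probability at most $e^{-\rho n/3}$, and $\rho n\ge n^{2/3}$, so conditioning changes the regret by $o(1)$. The resulting prior has Bayesian regret $\Omega(n^{2/3})$, and its number of atoms is at most
$$|\operatorname{supp}(\hat Z)|\,(1+nd)^{2\rho n}\le\exp\left(Cn^{2/3}\kappa^{-1}\log n\right).$$
Since $\kappa^{-1}=n^{1/(3j+3)}$, the proof of Theorem 1 is complete. ∎

## 8 Discussion and future directions

The minimax rate depends only on which loss differences can be estimated by which actions. The size of a least favourable prior also depends on ties at individual outcomes, and on the price of observing randomness that has no bearing on the best action. This is why the single class of hard games splits into infinitely many.

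**Exact exponents.** For a given game of finite positive depth we have not determined the exponent of $\log M_n(c)$, nor shown that it exists. Theorem 2 shows that a formula would need more information than the depth. It would be interesting to know whether the exponent is always rational.

**Constants.** The upper bounds in Theorem 1 are for small $c$, and the behaviour as $c\to1$ may be different. We do not know whether the factor $\log n$ is needed. Lemma 7 is proved by compactness and gives no explicit constant.

**Explicit priors.** Lemma 8 is a probabilistic construction, but it only requires a distribution that approximates the probabilities of product sets. Explicit generators for such tests may give efficient adversaries with similar seed lengths.

## Appendix A. Proof of Theorem 2

**The games.** The outcomes are $00,01,10,11,z_1,\dots,z_j$. Let $\beta_1(x)$ and $\beta_2(x)$ be the two bits of $x$, both set to zero when $x=z_i$. The game $\mathsf A_j$ is given by the following table.

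| Action | Loss | Signal |
|---|---|---|
| $a_+$ | $\beta_1/2$ | none |
| $a_-$ | $\beta_2/2$ | $\mathbb 1\{x=z_j\}$ |
| $b_0$ | $1$ | $\beta_1$ |
| $b_1$ | $(\beta_2+\mathbb 1\{x=z_1\})/2$ | $\beta_2$ |
| $b_i$, $2\le i\le j$ | $(\beta_2+\mathbb 1\{x=z_i\})/2$ | $\mathbb 1\{x=z_{i-1}\}$ |

The game $\mathsf B_j$ differs in two ways. First, $a_-$ has no signal, while $b_0$ sees the pair $(\beta_1,\mathbb 1\{x=z_j\})$. Second, on outcome $z_j$ the loss of $b_0$ is zero and every other loss is increased by $1/2$.

The Pareto optimal actions are $a_\pm$ in $\mathsf A_j$, and $a_\pm,b_0$ in $\mathsf B_j$. Their losses are sums of functions of the signals. The actions $a_\pm$ are neighbours with $\mathcal N_{a_+a_-}=\{a_+,a_-\}$, and neither distinguishes $01$ from $10$. So both games are hard.

**The depth is $j$.** Let $w=e_{00}-e_{10}$ and $U_i=\{00,11,z_1,\dots,z_i\}$ for $i<j$. Only $b_0$ has $S_bw\ne0$. It is not free on $U_0$, and it gives the same signal on $10$ and $11$, so (M1) holds. The actions free on $U_i$ are $a_\pm$ and $b_{i+1},\dots,b_j$, from which (M2) and (M3) follow. Hence the depth is at least $j$.

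Conversely, suppose there is a mask of length greater than $j$. It cannot have $b_0$ as one of its neighbours, since $b_0$ never ties for the best loss. So its neighbours are $a_\pm$, and $\beta_1=\beta_2$ on all of its sets.

If the bits were constant on $U_0$, then (M1) for $b_0$ and $b_1$ would give $\langle\beta_1,w\rangle=\langle\beta_2,w\rangle=0$, because $w$ sums to zero. This contradicts the first part of (M1). Hence $11\in U_0$ and $b_1$ is not blind on $U_0$.

By (M3), $b_1$ is not free on $U_1$, so $z_1\in U_1$. Repeating the argument gives $z_i\in U_i$ for all $i\le j$. Then $a_-$ is not blind on $U_j$ in $\mathsf A_j$, and is not free on $U_j$ in $\mathsf B_j$. Both contradict (M2).

Given Theorem 1, it remains to prove the lower bound on $M_n(c)$ for $\mathsf A_j$ and the upper bound for $\mathsf B_j$.

**Lower bound for $\mathsf A_j$.** Let $\alpha>0$ and $\lambda\in(0,1]$. We claim that in every round some action satisfies

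$$\Delta_b\le\alpha+\lambda q_b+\frac{64(j+3)}{\alpha\lambda^{j+1}}I_b. \tag{9}$$

Suppose not. Let $a$ be the Pareto optimal action other than $G$, and write $\xi=\xi_a$. Then $\alpha<\Delta_G=p_a(\xi-g_a)$. It follows that $p_a\xi>\alpha$, $g_a\le\xi$ and $\Delta_{a_\pm}\le\xi$.

Put $s_i=u(z_i)$ for $1\le i\le j$, and let $b_{j+1}=a_-$ and $s_{j+1}=0$. The failure of (9) gives $\lambda q_{b_i}\le\xi+s_i$ for $1\le i\le j+1$.

Let $m_0=q_{b_1}$ and $m_i=\min\{s_i,m_0\}$. Since $m_0\le u(\beta_2=1)\le1-s_i$, we have $q_{b_{i+1}}=\min\{s_i,1-s_i\}\ge m_i$ for $1\le i\le j$. Using also $\lambda m_{i-1}\le m_0$, we obtain
$$\lambda m_{i-1}\le\xi+m_i\qquad\text{for }1\le i\le j+1 .$$
As $m_{j+1}=0$, this yields $q_{b_1}\le(j+1)\xi\lambda^{-j-1}$. The means of the two bits differ by $2g_a\le2\xi$. So both $q_{b_0}$ and $q_{b_1}$ are at most $(j+3)\xi\lambda^{-j-1}$.

For some $b\in\{b_0,b_1\}$ we have $\xi\le\|S_b(u^a-u)\|_1\le4h_{ab}\sqrt{q_b}+2h_{ab}^2$. One of the two terms is at least $\xi/2$, and in either case
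$$h_{ab}^2\ge\frac{\xi\lambda^{j+1}}{64(j+3)} .$$
Since $I_b\ge p_ah_{ab}^2$ and $p_a\xi>\alpha$, the last term in (9) exceeds $1\ge\Delta_b$. This contradiction proves the claim.

Take $\varepsilon=n^{-1/3}$, $\alpha=\eta\varepsilon$ and $\lambda=(\varepsilon/\eta^2)^{1/(j+1)}$, which is at most one for large $n$. Summing (9) and using Lemma 4,
$$\mathfrak{BR}_n^*(\nu)\le C\eta n^{2/3}+\lambda\operatorname{Ent}(\nu).$$
With $\eta$ small, $\mathfrak{BR}_n^*(\nu)\ge c\,\mathfrak R_n^*$ therefore requires $\operatorname{Ent}(\nu)=\Omega(n^{\frac23+\frac1{3j+3}})$.

**Upper bound for $\mathsf B_j$.** The construction removes randomness twice. Let $\varepsilon=n^{-1/3}$, $\kappa=\varepsilon^{1/(2j+1)}$ and $\delta=\kappa^j$, with $n$ large. Using the mask above, give $Z_t$ the law proportional to $\sum_{i<j}\kappa^i\operatorname{Unif}(U_i)$. Let $V_t$ be i.i.d. Bernoulli variables with mean $\delta$, included in $W_t$, and let $y$ be uniform on $\{00,01,10,11\}$.

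With probability $\varepsilon$, let $X_t$ be a fresh draw from $y+\theta w/4$. Otherwise let $X_t=z_j$ if $Z_t=00$ and $V_t=1$, and let $X_t=Z_t$ if not.

We check Lemma 9 with $z^\circ=00$.

(a) The actions $a_\pm$ have equal losses except on fresh draws, where $a_\theta$ is better on average. The actions $b_1,\dots,b_j$ are never better than $a_-$. Whatever the value of $Z_t$, the expected excess loss of $b_0$ over $a_\theta$ is at least $1/2-\delta\ge1/4$.

(b), (c) These follow exactly as in Section 7, because $u_\theta=\bar u+\theta\varepsilon w/4$ for some $\bar u\in C_{a_+}\cap C_{a_-}$, and both $00$ and $11$ have probability $\Omega(1)$.

(d) For $a_\pm$ the probability is zero. We have $\gamma_\theta(b_i)=\Omega(\kappa^i)$ for $0\le i\le j$, which settles $i\le1$. For $i\ge2$, fresh draws do not depend on $Z_t$. In other rounds $\Psi_\theta(b_i,\cdot)$ takes a fixed value unless the outcome is $z_{i-1}$ or $z_i$. That event has probability $O(\kappa^{i-1})$, whether $Z_1$ or $z^\circ$ is used.

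Replace $Z$ by the resulting $\hat Z$, and write $R$ and $\mathbb P$ for regret and probability in this model. By Lemma 9 and the verification of (a), every policy satisfies

$$R(\pi)=\Omega(n^{2/3}),\qquad R(\pi)\ge\tfrac14\,\mathbb E[\text{number of plays of }b_0]. \tag{10}$$

The sequence $V$ still has too much entropy. Let $Q=\lceil32\delta n\rceil$ and
$$K=\lfloor2\delta(Q+1)\rfloor+1=O(\delta^2n)=O(n^{2/3}/\kappa).$$
Apply Lemma 8 with this $K$ to $V$ conditioned on $\sum_tV_t\le2\delta n$, and call the result $\hat V$. Write $\hat R$ and $\hat{\mathbb P}$ for the model that uses both $\hat Z$ and $\hat V$, chosen independently.

Given a policy $\pi$, let $\pi'$ follow $\pi$ until $b_0$ has been played $Q$ times and play $a_+$ afterwards. Let $F$ be the event that these $Q$ plays occur.

Only the signal of $b_0$ depends on $V_t$. For each $t$, a probe of $V$ can therefore simulate $\pi'$ and compute its regret in round $t$, using the set $\{1\}$ in at most $Q+1$ rounds and the empty set otherwise. The same is true for deciding $F$.

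Under i.i.d. $V$, such a probe reaches $K$ hits with probability at most $e^{-\delta(Q+1)/3}$, and the conditioning event fails with probability at most $e^{-\delta n/3}$. Both are $O(n^{-2})$. Hence
$$\hat R(\pi')=R(\pi')+O(1/n),\qquad\hat{\mathbb P}(F)=\mathbb P(F)+O(n^{-2}).$$

The policies $\pi$ and $\pi'$ agree outside $F$. The action $a_+$ is optimal in every round with $\hat V_t=0$ and no fresh draw. Except with probability $e^{-\varepsilon n/3}$, there are at most $2\delta n+2\varepsilon n\le4\delta n$ other rounds. Therefore
$$\hat R(\pi)\ge R(\pi')-4\delta n\,\mathbb P(F)-o(1).$$
By (10), $R(\pi')\ge Q\,\mathbb P(F)/4\ge8\delta n\,\mathbb P(F)$. It follows that $\hat R(\pi)\ge R(\pi')/2-o(1)=\Omega(n^{2/3})$, uniformly over $\pi$.

Finally, condition on there being at most $2\varepsilon n$ fresh draws, which changes the regret by $o(1)$. The number of atoms is then at most
$$|\operatorname{supp}(\hat Z)|\,|\operatorname{supp}(\hat V)|\,(1+nd)^{2\varepsilon n}\le\exp\left(Cn^{\frac23+\frac1{6j+3}}\log n\right).\qquad∎$$

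## Appendix B. Proof of Corollary 3

Any two actions $a,b$ are neighbours with $\mathcal N_{ab}=\{a,b\}$, and the game is globally observable.

Suppose there is a mask with neighbours $a,b$. Then $x_a=x_b$ on $U_0$. If some action revealed both coordinates, (M1) would give $\langle\ell_a-\ell_b,w\rangle=0$. If $x_a$ were constant on $U_0$, then (M1) for actions revealing $x_a$ and $x_b$ would give $\langle\ell_a,w\rangle=\langle\ell_b,w\rangle=0$. Both are impossible. So both coordinates vary on $U_0$, and by (M2) neither $a$ nor $b$ reveals either of them. The pair is therefore concealed. Without a concealed pair the game is thus easy, or hard with depth zero.

Conversely, let $a,b$ be concealed. Let $x^0$ be the all-ones outcome, let $x^1$ have a zero only in coordinate $a$, and let $x^2$ have zeros exactly in coordinates $a$ and $b$. Take $a_+=a$, $a_-=b$, $w=e_{x^1}-e_{x^0}$ and $U_i=\{x^0,x^2\}$ for all $i$.

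Only $a$ and $b$ are free on this set, and both are blind on it. An action that does not reveal $x_a$ gives the same signal on $x^0$ and $x^1$. An action that reveals $x_a$ does not reveal $x_b$, so it gives the same signal on $x^1$ and $x^2$. Hence (M1)–(M3) hold for every length, and the game is hard with infinite depth. Theorem 1 completes the proof. ∎
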